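\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[An elementary proof of Lipschitz-like continuity]{An elementary proof of Lipschitz-like continuity under the relaxed constant rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bednarczuk, Minchenko and Rutkowski showed that lower semicontinuity and the relaxed constant rank constraint qualification make the solution mapping of a parametric system of equalities and inequalities in a Hilbert space R-regular, and hence Lipschitz-like for Lipschitz data. We give a short self-contained proof by minimizing a quadratic penalty over a finite-dimensional subspace.
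\end{abstract}
\maketitle

\section{Introduction}

A basic question in parametric optimization is how fast the feasible set can move when the parameter changes. Lipschitz-type answers are usually derived from an error bound that is uniform in the parameter. Such a bound is known as R-regularity \cite{LMS} or Robinson stability \cite{GM}.

Throughout, $\HH$ is a real Hilbert space, $\GG$ is a normed space of parameters, and
\begin{equation}\label{eq:F}
F(p)=\{x\in\HH\mid h_i(p,x)\le 0,\ i\in I,\ \ h_i(p,x)=0,\ i\in I_0\},\qquad p\in\GG.
\end{equation}
Here $I=\{1,\dots,m\}$ and $I_0=\{m+1,\dots,n\}$, and one of these sets may be empty. The functions $h_i:\GG\times\HH\to\R$ are differentiable in $x$, and both $h_i$ and $\nabla_xh_i$ are continuous on $\GG\times\HH$.

In this note we give a new proof of the main result of Bednarczuk, Minchenko and Rutkowski \cite[Theorems 4.1 and 5.3]{BMR}. It says that if $F$ is lower semicontinuous and satisfies the relaxed constant rank constraint qualification (RCRCQ) at a point of its graph, then $F$ is R-regular there, and consequently Lipschitz-like. The last step requires the $h_i$ to be Lipschitz in $p$, both here and in \cite{BMR}; see Example~\ref{ex:sqrt}. The result extends work of Minchenko and Stakhovski \cite{MS2} in finite dimensions and of Bednarczuk and Rutkowski \cite{BR} on constraints affine in $x$. In finite dimensions, error bounds are also known under the weaker relaxed constant positive linear dependence condition (RCPLD). See \cite{AHSS,GZL,XY} for systems without a parameter, and Mehlitz and Minchenko \cite{MM} for parametric ones.

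The proofs in \cite{BMR,MM,XY} share one plan. A point $x$ is projected onto the feasible set, Lagrange multipliers are shown to exist at the projection, and the multipliers are shown to admit a uniformly bounded choice. The error bound then follows by contradiction. The existence of multipliers is a separate theorem. In \cite{BMR} it comes from the Abadie condition, which is proved in \cite{BLR} by means of the rank theorem and the Ljusternik theorem. In finite dimensions it can be obtained from a penalization and a further limiting argument, as in \cite[Theorem 3.1]{XY}. In infinite dimensions the plan meets another obstacle: the projection may not exist (Example~\ref{ex:noproj}).

Our proof needs neither a projection onto $F(p)$ nor a multiplier theorem. It rests on two observations. First, the required estimate already holds at the minimizers of a quadratic penalty, up to their constraint violation, so one never has to pass to the limit in the multipliers. Second, the penalty can be minimized over the span of $x$, one feasible point and the $n$ gradients at the reference point. This subspace is finite-dimensional, and the constants do not depend on it. What remains is one lemma of linear algebra and one application of the mean value theorem.

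The individual tools are classical. Producing approximate multipliers from a quadratic penalty is the device of McShane \cite{McS}. Lemma~\ref{lem:rep} is the Carath\'eodory reduction of \cite[Lemma 1]{AHSS} and \cite[Lemma 2]{BR}, followed by the rank count used in \cite{BMR}; we prove it in full. Pairing the stationarity equation with the displacement is also done in \cite[Theorem 3.1]{BMR}. Related links between constant rank conditions, error bounds and bounded multiplier estimates in augmented Lagrangian methods are studied in \cite{AHSSe,AHPS}. Our contribution is the shortcut provided by the two observations above.

Section 2 fixes the terminology, and Section 3 contains the lemma. We prove R-regularity in Section 4 and deduce Lipschitz-likeness in Section 5. The remarks and examples are not used in the proofs.

\section{Notation and basic definitions}

We write $B$ for the open unit ball, $V_\delta(u)=u+\delta B$, and $\|\lambda\|_1=\sum_i|\lambda_i|$. The domain of $F$ is $\dom F=\{p\in\GG\mid F(p)\ne\emptyset\}$. The violation of the constraints is measured by
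\[
r_i(p,x)=\begin{cases}\max\{0,h_i(p,x)\},& i\in I,\\ h_i(p,x),& i\in I_0,\end{cases}
\qquad\quad \rho(p,x)=\max_{1\le i\le n}|r_i(p,x)|.
\]
Thus $\rho$ is continuous, and $x\in F(p)$ exactly when $\rho(p,x)=0$.

We fix a point $(p^0,x^0)$ with $x^0\in F(p^0)$ and put
\[
I(p^0,x^0)=\{i\in I\mid h_i(p^0,x^0)=0\},\qquad a_i=\nabla_xh_i(p^0,x^0),\quad i=1,\dots,n.
\]
The following notions are those of \cite{BMR}. All of them are understood \emph{relative to $\dom F$}, and we do not repeat this qualifier.

\begin{definition}
$F$ is \emph{lower semicontinuous} (lsc) at $(p^0,x^0)$ if each neighbourhood of $x^0$ meets $F(p)$ for all $p\in\dom F$ close enough to $p^0$.
\end{definition}

\begin{definition}
$F$ is \emph{Lipschitz-like} (pseudo-Lipschitzian) at $(p^0,x^0)$ if, for some $l_F>0$ and some neighbourhoods $U$ of $p^0$ and $V$ of $x^0$,
\begin{equation}\label{eq:aubin}
F(p^1)\cap V\subset F(p^2)+l_F\|p^1-p^2\|B\qquad\text{for all }p^1,p^2\in U\cap\dom F.
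\end{equation}
\end{definition}

The next condition is due to Minchenko and Stakhovski \cite{MS1,MS2}. It weakens the constant rank condition of Janin \cite{Janin}.

\begin{definition}
$F$ satisfies \emph{RCRCQ} at $(p^0,x^0)$ if, for all $(p,y)\in\dom F\times\HH$ close enough to $(p^0,x^0)$ and all $K\subset I(p^0,x^0)$,
\begin{equation}\label{eq:rank}
\rank\{\nabla_xh_i(p,y)\mid i\in I_0\cup K\}=\rank\{a_i\mid i\in I_0\cup K\}.
\end{equation}
\end{definition}

\begin{definition}
$F$ is \emph{R-regular} at $(p^0,x^0)$ if, for some $M>0$ and some neighbourhoods $U$ of $p^0$ and $V$ of $x^0$,
\begin{equation}\label{eq:R}
\dist(x,F(p))\le M\rho(p,x)\qquad\text{for all }p\in U\cap\dom F,\ x\in V.
\end{equation}
\end{definition}

\section{Combinations of gradients}

Suppose that $F$ satisfies RCRCQ at $(p^0,x^0)$. We choose two constants. If the vectors $a_i$, $i\in J$, are linearly independent, then $\lambda\mapsto\|\sum_{i\in J}\lambda_ia_i\|$ is a norm on $\R^J$. There are finitely many sets $J\subset\{1,\dots,n\}$, so there is $\varepsilon>0$ such that
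\begin{equation}\label{eq:eps}
\Big\|\sum_{i\in J}\lambda_ia_i\Big\|\ge4\varepsilon\|\lambda\|_1
\qquad\text{for all such $J$ and all }\lambda\in\R^J.
\end{equation}
Next we take $\delta>0$ so small that, for all $p\in V_\delta(p^0)\cap\dom F$ and $y\in V_\delta(x^0)$, the equalities \eqref{eq:rank} hold and
\begin{align}
\|\nabla_xh_i(p,y)-a_i\|&\le\varepsilon,\qquad i=1,\dots,n,\label{eq:close}\\
h_i(p,y)&<0,\qquad i\in I\setminus I(p^0,x^0).\label{eq:inactive}
\end{align}
For such $p$ and $y$, where $y$ need not belong to $F(p)$, let
\[
\Lambda(p,y)=\{\lambda\in\R^n\mid \text{for each }i\in I:\ \lambda_i\ge0,\text{ and }\lambda_i=0\text{ if }h_i(p,y)<0\}.
\]

\begin{lemma}\label{lem:rep}
Let $p\in V_\delta(p^0)\cap\dom F$, $y\in V_\delta(x^0)$ and $b_i=\nabla_xh_i(p,y)$. For every $\mu\in\Lambda(p,y)$ there is $\lambda\in\Lambda(p,y)$ such that
\begin{equation}\label{eq:rep}
\sum_{i=1}^n\lambda_ib_i=\sum_{i=1}^n\mu_ib_i
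\qquad\text{and}\qquad
\Big\|\sum_{i=1}^n\lambda_ia_i\Big\|\ge4\varepsilon\|\lambda\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $S\subset I_0$ so that the $a_i$, $i\in S$, form a basis of $\spn\{a_i\mid i\in I_0\}$. By \eqref{eq:eps} and \eqref{eq:close}, the $b_i$, $i\in S$, are linearly independent. By \eqref{eq:rank} with $K=\emptyset$, they form a basis of $\spn\{b_i\mid i\in I_0\}$. Hence we can write
\[
\sum_{i=1}^n\mu_ib_i=\sum_{i\in S\cup K}\lambda_ib_i,
\qquad K\subset\{i\in I\mid h_i(p,y)\ge0\},\quad \lambda_i\ge0\text{ for }i\in K.
\]
Take such a representation with $|K|$ as small as possible, and set $\lambda_i=0$ for $i\notin S\cup K$. Then $\lambda\in\Lambda(p,y)$.

The $b_i$, $i\in S\cup K$, are linearly independent. Indeed, a nontrivial relation $\sum_{i\in S\cup K}\nu_ib_i=0$ would have, after a change of sign if necessary, $\nu_i>0$ for some $i\in K$. For $t=\min\{\lambda_i/\nu_i\mid i\in K,\ \nu_i>0\}$, the coefficients $\lambda_i-t\nu_i$ would then give a representation with a smaller $K$.

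By \eqref{eq:inactive} we have $K\subset I(p^0,x^0)$, so \eqref{eq:rank} yields
\[
\rank\{a_i\}_{i\in S\cup K}=\rank\{a_i\}_{i\in I_0\cup K}=\rank\{b_i\}_{i\in I_0\cup K}=|S\cup K|.
\]
Thus \eqref{eq:eps} applies to $J=S\cup K$.
\end{proof}

\section{R-regularity under the relaxed constant rank condition}

\begin{theorem}[{\cite[Theorem 4.1]{BMR}}]\label{thm:R}
If $F$ is lsc and satisfies RCRCQ at $(p^0,x^0)$, then $F$ is R-regular at $(p^0,x^0)$.
\end{theorem}

\begin{proof}
Let $\varepsilon$ and $\delta$ be as in Section 3, and put $V=V_{\delta/3}(x^0)$. Since $F$ is lsc, $p^0$ has a neighbourhood $U\subset V_\delta(p^0)$ such that $F(p)$ meets $V$ for all $p\in U\cap\dom F$. We prove \eqref{eq:R} with $M=1/\varepsilon$.

Fix $p\in U\cap\dom F$, $x\in V$ and $z\in F(p)\cap V$. Let $P$ be the orthogonal projection onto the finite-dimensional subspace
\[
E=\spn\{x,z,a_1,\dots,a_n\}.
\]
For $k=1,2,\dots$, the differentiable coercive function
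\[
y\mapsto\|y-x\|^2+k\sum_{i=1}^n r_i(p,y)^2
\]
attains its minimum over $E$ at some point $y_k$. Comparison with its value at $z$ gives
\begin{equation}\label{eq:compare}
\|y_k-x\|^2+k\rho(p,y_k)^2\le\|z-x\|^2<(2\delta/3)^2 .
\end{equation}
Hence $y_k\in V_\delta(x^0)$ and $\rho(p,y_k)\to0$.

Fix $k$, and write $y=y_k$ and $b_i=\nabla_xh_i(p,y)$. The derivative along $E$ vanishes at $y$, which means that $x-y=P\sum_i\mu_ib_i$ with $\mu_i=kr_i(p,y)$. Since $\mu\in\Lambda(p,y)$, Lemma~\ref{lem:rep} provides $\lambda\in\Lambda(p,y)$ satisfying \eqref{eq:rep}. As $Pa_i=a_i$, we have
\begin{equation}\label{eq:stat}
x-y=P\sum_i\lambda_ib_i=\sum_i\lambda_ia_i+P\sum_i\lambda_i(b_i-a_i).
\end{equation}
By \eqref{eq:rep} and \eqref{eq:close}, it follows that
\begin{equation}\label{eq:lambda}
\|x-y\|\ge3\varepsilon\|\lambda\|_1 .
\end{equation}

Now take the inner product of \eqref{eq:stat} with $x-y\in E$. On the segment $[x,y]$ the gradient $\nabla_xh_i(p,\cdot)$ stays within $2\varepsilon$ of $b_i$, by \eqref{eq:close}. The mean value theorem therefore gives
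\begin{align*}
\|x-y\|^2=\sum_i\lambda_i\langle b_i,x-y\rangle
&\le\sum_i\lambda_i\big(h_i(p,x)-h_i(p,y)\big)+2\varepsilon\|\lambda\|_1\|x-y\|\\
&\le\|\lambda\|_1\big(\rho(p,x)+\rho(p,y)+2\varepsilon\|x-y\|\big).
\end{align*}
The last step holds because $\lambda\in\Lambda(p,y)$ implies $\lambda_ih_i(p,x)\le\lambda_ir_i(p,x)$ and $\lambda_ih_i(p,y)=\lambda_ir_i(p,y)$ for every $i$. Inserting \eqref{eq:lambda} and dividing by $\|x-y\|$, we obtain
\begin{equation}\label{eq:key}
\varepsilon\|x-y_k\|\le\rho(p,x)+\rho(p,y_k),
\end{equation}
an inequality which is trivial if $y_k=x$.

The bounded sequence $(y_k)$ in $E$ has a cluster point $\bar y$. Since $\rho(p,y_k)\to0$, we have $\bar y\in F(p)$, and \eqref{eq:key} gives $\varepsilon\|x-\bar y\|\le\rho(p,x)$.
\end{proof}

\begin{remark}
The Abadie condition, on which the proof in \cite{BMR} depends, is now a consequence. Let $p\in U$ and $x\in F(p)\cap V$. Suppose that $\langle\nabla_xh_i(p,x),d\rangle$ is zero for $i\in I_0$ and nonpositive for the inequalities active at $(p,x)$. Then $\rho(p,x+td)=o(t)$ as $t\downarrow0$. By \eqref{eq:R}, also $\dist(x+td,F(p))=o(t)$, so $d$ is tangent to $F(p)$ at $x$.
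\end{remark}

\begin{remark}
The same proof works under RCPLD, which is treated in finite dimensions in \cite{MM}. With $S$ as in the proof of Lemma~\ref{lem:rep}, call $K\subset I(p^0,x^0)$ \emph{positively independent} if $\sum_{i\in S\cup K}\lambda_ia_i\ne0$ for every nonzero $\lambda\in\R^{S\cup K}$ that is nonnegative on $K$. RCPLD requires two things of all $(p,y)\in\dom F\times\HH$ near $(p^0,x^0)$: that \eqref{eq:rank} hold for $K=\emptyset$, and that $K$ be positively independent whenever the $\nabla_xh_i(p,y)$, $i\in S\cup K$, are linearly independent. By compactness, we can choose $\varepsilon$ so that the inequality in \eqref{eq:eps} holds for $J=S\cup K$ whenever $K$ is positively independent and $\lambda$ is nonnegative on $K$. This includes $K=\emptyset$. The second requirement then replaces the rank count at the end of the proof of Lemma~\ref{lem:rep}, and nothing else changes.
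\end{remark}

The next example shows that the nearest points selected in the proof of \cite[Theorem 3.1]{BMR} need not exist under the hypotheses of Theorem~\ref{thm:R}. An argument based on them therefore needs an additional step in infinite dimensions.

\begin{example}\label{ex:noproj}
Let $\HH=\ell^2\times\R$, and let $T$ be the diagonal operator on $\ell^2$ with $Te_j=\frac{j}{j+1}e_j$, $j\ge1$. Consider the constant mapping
\[
F(p)=\{(u,t)\in\HH\mid t-\|Tu\|^{3/2}\le0\}.
\]
The constraint is continuously differentiable and its gradient never vanishes, so Theorem~\ref{thm:R} applies at $x^0=0$. Yet no point $(0,s)$ with $s>0$ has a nearest point in $F(p)$. A feasible point $(0,t)$ is at distance at least $s$, and the feasible point $(\tau e_1,(\tau/2)^{3/2})$ is closer for small $\tau>0$. If $(u,t)$ is feasible and $u\ne0$, then $\|Tu\|<\|u\|$, so the feasible point $(\frac{j+1}{j}\|Tu\|e_j,t)$ is closer for large $j$.
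\end{example}

\section{The Lipschitz-like property of $F$}

We say that the $h_i$ are \emph{Lipschitz in $p$} near $(p^0,x^0)$ if there is $l>0$ such that
\begin{equation}\label{eq:lip}
|h_i(p^1,x)-h_i(p^2,x)|\le l\|p^1-p^2\|,\qquad i=1,\dots,n,
\end{equation}
for all $p^1,p^2\in\dom F$ near $p^0$ and all $x$ near $x^0$.

\begin{theorem}[{\cite[Theorem 5.3]{BMR}}]\label{thm:L}
Suppose that $F$ is lsc and satisfies RCRCQ at $(p^0,x^0)$, and that the $h_i$ are Lipschitz in $p$ near this point. Then $F$ is Lipschitz-like at $(p^0,x^0)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:R}, there are neighbourhoods $U$ of $p^0$ and $V$ of $x^0$ on which both \eqref{eq:R} and \eqref{eq:lip} hold. Let $p^1,p^2\in U\cap\dom F$ and $x\in F(p^1)\cap V$. Since $\rho(p^1,x)=0$,
\[
\dist(x,F(p^2))\le M\rho(p^2,x)\le Ml\|p^1-p^2\|.
\]
This gives \eqref{eq:aubin} for any $l_F>Ml$.
\end{proof}

A Lipschitz assumption is not written in the statement of \cite[Theorem 5.3]{BMR}. However, that theorem is derived from \cite[Theorem 5.1]{BMR}, whose proof takes the $h_i$ to be locally Lipschitz in $(p,x)$; see also \cite[Remark 5.2]{BMR}. That assumption implies \eqref{eq:lip}, and \eqref{eq:lip} cannot be omitted.

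\begin{example}\label{ex:sqrt}
Let $\GG=\HH=\R$ and $F(p)=\{x\mid\sqrt{|p|}-x\le0\}$. Then $F$ is lsc and satisfies RCRCQ at $(0,0)$. It is not Lipschitz-like there, because $0\in F(0)$ and $\dist(0,F(p))=\sqrt{|p|}$.
\end{example}

\end{document}
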